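\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bO}{\boldsymbol{\Omega}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\hub}{hub}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Sharp Accuracy Threshold for Robust Nash Equilibrium Seeking in Aggregative Congestion Games with Strongly Convex Local Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
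This paper determines how accurately a robust generalized Nash equilibrium (RGNE) can be approximated efficiently in $N$-player aggregative congestion games with an uncertain coupling constraint. Local costs are $\alpha$-strongly convex, strategies have norm at most $R$, and the price map is $\beta$-strongly monotone and $L$-Lipschitz, for fixed constants with $\beta<L$. After a quadratic correction of the local costs, every robust Wardrop equilibrium is a $(c^\star/N^2)$-RGNE, where $c^\star=(L^2-\beta^2)R^2/(2\alpha)$ in general and $c^\star=(L-\beta)^2R^2/(8\alpha)$ when the price is a gradient. Our main result is that both constants are optimal. For quadratic local costs and polyhedral constraints, accuracy $c^\star/N^2$ takes polynomial time and $\mathcal O(\log N)$ price evaluations. For every $c<c^\star$, accuracy $c/N^2$ is PPAD-hard and requires superpolynomially many evaluations. The hard games possess exact equilibria; their dimension is unbounded and their prices depend on $N$. Finally, in a charging model with box constraints and convex slot-wise prices, box uncertainty permits any accuracy in polynomial time, whereas one additional equation per uncertainty set makes accuracy $c/N^2$ PPAD-hard for small $c$.
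\end{abstract}

\section{Introduction}\label{sec:intro}

Aggregative games describe populations of selfish agents who interact through their average decision, such as electric vehicles (EVs) charging from a common grid~\cite{ma}. Two solution concepts compete in this setting. At a Nash equilibrium, each player accounts for its own effect on prices. At a Wardrop equilibrium, it takes prices as given. The latter is easier to compute, and its use as a substitute for the former in large populations goes back at least to Haurie and Marcotte~\cite{haurie}.

Peng, Chen, Belgioioso and Johansson~\cite{peng} recently studied this substitution under uncertainty. In their model, player $i$ pays
\[
J_i(x_i,\sigma(\bx))=p_i(x_i)+q(\sigma(\bx))^\top x_i,
\]
where $\sigma(\bx)$ is the average strategy, $p_i$ is strongly convex, and the price $q$ is strongly monotone and Lipschitz. A shared linear constraint must hold for all coefficients in given polyhedra. They bound by $\mathcal O(1/\sqrt N)$ the $\varepsilon$ for which a robust generalized Wardrop equilibrium (RGWE) is an $\varepsilon$-robust generalized Nash equilibrium ($\varepsilon$-RGNE). They close by asking for equilibrium concepts that balance computation and accuracy better. We find the best balance that their assumptions allow, including the constant.

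Earlier work bears on this question from two directions. The first gives upper bounds. Paccagnan \emph{et al.}~\cite[Prop.~2]{paccagnan} obtain $\varepsilon=\mathcal O(1/N)$ for general coupling constraints, without strong convexity. For strongly convex costs and affine prices, Grammatico~\cite{grammatico} shows that price-taking strategies are within $\mathcal O(1/N)$ of best responses, and losses of order $1/N^2$ are familiar from Cournot theory~\cite{vives}. The second direction gives hardness. Equilibrium computation is PPAD-hard in atomic splittable congestion games with player-specific costs~\cite{klimm}, in network Cournot games with polynomial prices beyond certain degrees~\cite{hajiaghayi}, and in finite games in which each player has little influence~\cite{goldberg}. Tight constants are known for threshold games and for well-supported equilibria of two-action polymatrix games~\cite{deligkas}. These results do not determine how much of the error of a Wardrop equilibrium an efficient algorithm can remove.

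With the constants $\alpha,\beta,L,R$ of Assumption~\ref{asp} fixed, our contributions are the following.
\begin{enumerate}
\item To set the benchmark, we find the exact worst-case error of the RGWE for large $N$, which is of order $1/N^2$. A quadratic correction reduces the error to $c^\star/N^2$ (Theorem~\ref{thm:upper}). This part is elementary.
\item To show that the correction is optimal, we prove that accuracy $c/N^2$ is PPAD-hard for every $c<c^\star$. Without any complexity assumption, it also requires $2^{n^{\Omega(1)}}$ price evaluations in dimension $n$ (Theorem~\ref{thm:lower}). This is our main result. It holds for monotone prices and for gradient prices, each with its own $c^\star$. It is a worst-case statement, in which the dimension is unbounded and the price may depend on $N$.
\item To isolate the role of uncertainty, we consider charging games with box constraints and convex slot-wise prices. Any accuracy is tractable under box uncertainty, but accuracy $c/N^2$ with $c<\frac49c^\star$ is PPAD-hard under polyhedral uncertainty (Theorem~\ref{thm:ev}). If a player may also sell energy, a $(c/N^2)$-RGNE with $c<\frac12c^\star$ need not exist (Theorem~\ref{thm:none}). Here $c^\star$ is the constant for gradient prices.
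\end{enumerate}

Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} establishes the threshold, Section~\ref{sec:ev} treats EV charging, and Section~\ref{sec:conclusion} lists what remains open. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm and the operator norms it induces, $\mathbf 1$ for the all-ones vector, $\col(\cdot)$ for stacking, $\Pi_C$ for the projection onto a closed convex set $C$, and $Dq$ for the Jacobian of $q$. The maps $\clip=\Pi_{[-1,1]}$ and $\sgn$, with $\sgn(0)=1$, act coordinatewise. The convex function $\hub:\R\to\R$ is defined by $\hub(0)=0$ and $\hub'=\clip$. It differs from the absolute value by at most $1/2$.

\subsection{Fixed-Point Problems}

An instance of \textsc{Pure-Circuit} consists of nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. A solution assigns a value in $\{0,1,\bot\}$ to each node, subject to two rules.
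\begin{itemize}
\item A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
\item A PURIFY gate has one input and two outputs. Some output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.
\end{itemize}

\begin{prop}[{\cite[Th.~2.1]{deligkas}}]\label{prop:pure}
\textsc{Pure-Circuit} is PPAD-complete.
\end{prop}

A $\delta$-fixed point of $f:[-1,1]^M\to[-1,1]^M$ is a point $w$ with $\|f(w)-w\|_\infty\le\delta$. The next result extends the deterministic bound of~\cite{hirsch} to randomized algorithms.

\begin{prop}[Babichenko~\cite{babichenko}]\label{prop:query}
There are rational constants $\lambda\ge1$ and $\delta\in(0,1)$ with the following property. Suppose that a randomized algorithm finds a $\delta$-fixed point with probability at least $2/3$ for every $f:[-1,1]^M\to[-1,1]^M$ that is $\lambda$-Lipschitz in $\|\cdot\|_\infty$. Then it makes $2^{\Omega(M)}$ evaluations of $f$ in the worst case.
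\end{prop}

\section{Problem Formulation}\label{sec:problem}

We use the model of~\cite{peng}. Player $i\in\{1,\dots,N\}$ chooses $x_i\in\X_i\subset\R^n$ and pays $J_i(x_i,\sigma(\bx))$, where $\sigma(\bx)=\frac1N\sum_jx_j$. The constraint $\sum_i\rho_i^\top x_i\le b$ must hold whenever each $\rho_i$ lies in the nonempty polytope $P_i=\{\rho\mid D_i\rho\le d_i\}$. With $\pi_i(x)=\max_{\rho\in P_i}\rho^\top x$, the robustly feasible set is
\[
\bO=\Big\{\bx\in\textstyle\prod_i\X_i\ \Big|\ \sum_i\pi_i(x_i)\le b\Big\}.
\]
The strategies available to player $i$ form the set $\Omega_i(\bx_{-i})=\{x_i'\mid(x_i',\bx_{-i})\in\bO\}$.

\begin{definition}[$\varepsilon$-RGNE]
A profile $\bx\in\bO$ is an $\varepsilon$-RGNE if, for all $i$ and all $x_i'\in\Omega_i(\bx_{-i})$,
\[
J_i(x_i,\sigma(\bx))\le J_i\big(x_i',\sigma(\bx)+(x_i'-x_i)/N\big)+\varepsilon .
\]
An RGNE is a $0$-RGNE.
\end{definition}

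\begin{definition}[$\theta$-RGWE]
Let $\theta\ge0$. A profile $\bx\in\bO$ is a $\theta$-RGWE if each $x_i$ minimizes
\[
x\mapsto p_i(x)+\frac{\theta}{2N}\|x\|^2+q(\sigma(\bx))^\top x
\]
over $\Omega_i(\bx_{-i})$. An RGWE is a $0$-RGWE.
\end{definition}

A $\theta$-RGWE is simply an RGWE for modified local costs. In economic terms, it is a conjectural variations equilibrium~\cite{figuieres} in which every player believes that the price has Jacobian $\theta I$.

\begin{assumption}\label{asp}
The rational numbers $\alpha,R>0$ and $0<\beta<L$ are fixed.
\begin{enumerate}
\item Each $\X_i$ is compact and convex, and $\|x\|\le R$ on $\X_i$.
\item Each $p_i$ is continuously differentiable and $\alpha$-strongly convex on $\X_i$. The price $q$ is continuously differentiable, $\beta$-strongly monotone and $L$-Lipschitz on $\R^n$.
\item The set $\bO$ has nonempty interior.
\end{enumerate}
\end{assumption}

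These are the conditions on the game in~\cite[Assumption~1]{peng}. We omit the communication graph, because our lower bounds hold even for centralized algorithms. We call any $q$ as in Assumption~\ref{asp} a \emph{monotone price}. It is a \emph{gradient price} if $Dq$ is also symmetric, as happens when each resource is priced by its own load. The two classes have the constants
\begin{equation}\label{eq:constants}
(\theta^\star,\Delta)=
\begin{cases}
\big(\beta,\ \sqrt{L^2-\beta^2}\big)&\text{for monotone prices},\\[2pt]
\big(\frac{L+\beta}2,\ \frac{L-\beta}2\big)&\text{for gradient prices},
\end{cases}
\qquad c^\star=\frac{\Delta^2R^2}{2\alpha}.
\end{equation}

A game satisfying Assumption~\ref{asp} is \emph{quadratic} if $p_i(x)=\frac\alpha2\|x-\tilde x_i\|^2$, the sets $\X_i$ and $P_i$ are polytopes given by inequalities, and these data and $b$ are rational. In statements about running time, $q$ is given by a procedure that evaluates $q$ and $Dq$ at rational points in polynomial time. In statements about queries, an oracle returns $(q(\sigma),Dq(\sigma))$ for any $\sigma$, and all other data are known. Our objective is to find the smallest $c$ for which a $(c/N^2)$-RGNE can be computed efficiently.

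\section{Main Results}\label{sec:main}

Subsection~\ref{sec:upper} shows that $c^\star$ is attainable, and Subsection~\ref{sec:lower} shows that no smaller constant is.

\subsection{Accuracy of Wardrop Equilibria}\label{sec:upper}

Let $\bF^\theta=\col(F_1^\theta,\dots,F_N^\theta)$, where
\[
F^\theta_i(\bx)=\nabla p_i(x_i)+\frac\theta Nx_i+q(\sigma(\bx)).
\]
This operator is continuous and $\alpha$-strongly monotone. The variational inequality that it defines on the compact convex set $\bO$ has a solution~\cite[Cor.~2.2.5]{facchinei}, and this solution is a $\theta$-RGWE. If every $\nabla p_i$ is $L_p$-Lipschitz, it can be approached by the usual projection method
\begin{equation}\label{eq:iteration}
\bx^{k+1}=\Pi_{\bO}\big[\bx^k-\tau\bF^{\theta}(\bx^k)\big],\qquad
\bx^0=\Pi_{\bO}[0],\qquad \tau=\frac{\alpha}{(L_p+2L)^2}.
\end{equation}
The following theorem is proved in Appendix~\ref{app:upper}.

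\begin{theorem}\label{thm:upper}
Under Assumption~\ref{asp}, the following hold.
\begin{enumerate}
\item Every RGWE is an $\varepsilon$-RGNE with
\[
\varepsilon=\frac{L^2R^2}{2N(\alpha N+2\beta)}.
\]
For every $N\ge L^2/(2\alpha\beta)$, there is a game with $n=2$ for which no smaller $\varepsilon$ is valid.
\item In either price class, every $\theta^\star$-RGWE is an $\varepsilon$-RGNE with
\[
\varepsilon=\frac{\Delta^2R^2}{2N(\alpha N+2\beta)}<\frac{c^\star}{N^2}.
\]
\item If every $\nabla p_i$ is $L_p$-Lipschitz for a fixed $L_p$, then \eqref{eq:iteration} with $\theta=\theta^\star$ reaches a $(c^\star/N^2)$-RGNE after $\mathcal O(\log N)$ evaluations of $q$. For quadratic games, such a profile can be computed in polynomial time.
\end{enumerate}
\end{theorem}

\subsection{Optimality of the Constant}\label{sec:lower}

Iteration~\eqref{eq:iteration} replaces the Jacobian of the price by the constant guess $\theta^\star I$. One might expect an algorithm that evaluates $Dq$ to do much better. The next theorem, proved in Appendix~\ref{app:lower}, shows that in the worst case it cannot even improve the constant.

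\begin{theorem}\label{thm:lower}
Fix either price class and a constant $0<c<c^\star$. Consider the quadratic games of that class in which every $\X_i$ is a box in $\R^n_+$, every $P_i$ is a line segment, and every player's cost is strongly convex in its own strategy. These games have exact RGNE, and the following hold.
\begin{enumerate}
\item Computing a $(c/N^2)$-RGNE is PPAD-hard. This remains true if $N$ is required to exceed any fixed power of $n$.
\item There are infinitely many $n$, and for each of them arbitrarily large $N$, such that every randomized algorithm that finds a $(c/N^2)$-RGNE with probability at least $2/3$ makes $2^{n^{\Omega(1)}}$ oracle queries in the worst case.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} answer the closing question of~\cite{peng} within its assumptions. For monotone prices, no tractable concept improves the leading constant of the RGWE by more than the factor $L^2/(L^2-\beta^2)$, which is close to one when $\beta\ll L$. For gradient prices, the correction lowers the guarantee by more than a factor of four. In both cases the corrected RGWE is optimal.

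Two obstacles make the exact constant harder to reach than the exponent. First, when $c$ is close to $c^\star$, a player needs to cover only a tiny fraction of the distance to its best response. Second, creating even this incentive uses almost all of the Lipschitz constant $L$, so little is left for transmitting information between players. We overcome both by letting many players load one common resource. Their contributions to that resource add linearly, while the prices that react to it lie in orthogonal directions and add in Euclidean norm. This yields arbitrarily large amplification at an arbitrarily small cost in $L$.

\begin{remark}\label{rem:smooth}
The hard prices have to depend on $N$ or lack a Lipschitz Jacobian. Suppose that $Dq$ is $H$-Lipschitz. The Nash pseudo-gradient adds $Dq(\sigma(\bx))^\top x_i/N$ to $F_i^0$. Since $Dq+Dq^\top\succeq0$ and $\|\sigma(\bx)-\sigma(\bx')\|\sum_i\|x_i-x_i'\|\le\|\bx-\bx'\|^2$, it is strongly monotone with constant $\alpha-HR/N$ whenever this number is positive. For a fixed smooth price and large $N$, seeking an exact RGNE is therefore a strongly monotone problem. Assumption~\ref{asp}, like~\cite{peng}, places no bound on $H$. Our instances have $H=\mathcal O(nN)$.
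\end{remark}

\section{Application to Robust EV Charging}\label{sec:ev}

In charging models, each time slot is priced by its own demand. Such prices are gradients, so throughout this section $c^\star=(L-\beta)^2R^2/(8\alpha)$.

\subsection{Impact of Uncertainty}

Call a quadratic game a \emph{charging game} if every $\X_i$ is a box in $\R^n_+$ and $q(\sigma)=\col(q_1(\sigma_1),\dots,q_n(\sigma_n))$, where each $q_t$ is convex and $q_t'$ has a Lipschitz constant $H$ given in the input. Compared with~\cite[Sec.~V]{peng}, we allow convex tariffs, use a common penalty coefficient, and drop the minimum total charge. Every cost is convex in the player's own strategy, so an exact RGNE exists by Rosen's theorem~\cite{rosen}.

In Theorem~\ref{thm:lower}, the uncertain constraint only ties together two coordinates of each strategy, which a local constraint other than a box could also do. In a charging game, it is the only link between different slots, and its shape decides the complexity. The proof is in Appendix~\ref{app:ev}.

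\begin{theorem}\label{thm:ev}
For charging games, the following hold.
\begin{enumerate}
\item If every $P_i$ is a box, an $\varepsilon$-RGNE can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.
\item If every $P_i$ is the intersection of a box with one hyperplane, computing a $(c/N^2)$-RGNE is PPAD-hard for every fixed $0<c<\frac49c^\star$. The number of slots is part of the input.
\end{enumerate}
\end{theorem}

The hard instances use increasing two-block tariffs, with slopes $\beta$ and $L$ joined by a short quadratic piece.

\subsection{A Limit on Every Pure Solution Concept}

If a vehicle may sell energy, its cost need not be convex in its own strategy. Then even unlimited computation cannot improve the order $1/N^2$, as Appendix~\ref{app:none} shows.

\begin{theorem}\label{thm:none}
For every $0<c<\frac12c^\star$ and all sufficiently large $N$, there is a quadratic game with $n=1$ and a convex price that has no $(c/N^2)$-RGNE. One of its players has negative strategies.
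\end{theorem}

It is classical that Cournot equilibria can fail to exist~\cite{roberts}, and Theorem~\ref{thm:none} quantifies this failure under Assumption~\ref{asp}. It also shows that \cite[Prop.~3]{peng}, which derives an RGNE from the Nash variational inequality, needs an additional hypothesis such as convexity of each cost in the player's own strategy. In our example that inequality has a solution, by continuity and compactness, but the game has no RGNE.

\section{Conclusion}\label{sec:conclusion}

For strongly convex local costs and monotone or gradient Lipschitz prices, we located the worst-case accuracy at which robust equilibrium seeking becomes intractable. A Wardrop equilibrium with one scalar correction attains it. Two constants remain undetermined. For charging games with polyhedral uncertainty, our results leave the range $\frac49c^\star\le c<c^\star$ open. For gradient prices, the threshold for mere existence lies between $\frac12c^\star$ and $c^\star$.

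\appendix

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\textbf{Step 1: the upper bounds.} Let $\Delta_\theta$ be a Lipschitz constant of $\sigma\mapsto q(\sigma)-\theta\sigma$. Suppose that $\bx\in\bO$ and $\nu\ge0$ satisfy
\begin{equation}\label{eq:foc}
F_i^\theta(\bx)^\top h\ge-\nu\quad\text{whenever }x_i+h\in\Omega_i(\bx_{-i}).
\end{equation}
Since $\Omega_i(\bx_{-i})$ is convex, every $\theta$-RGWE satisfies \eqref{eq:foc} with $\nu=0$. Put $\sigma=\sigma(\bx)$ and $w=N[q(\sigma+h/N)-q(\sigma)]$. Then $w^\top h\ge\beta\|h\|^2$ and $\|w-\theta h\|\le\Delta_\theta\|h\|$. The deviation $h$ changes the cost of player $i$ by
\begin{align}
&p_i(x_i+h)-p_i(x_i)+q(\sigma)^\top h+\tfrac1Nw^\top(x_i+h)\notag\\
&\qquad\ge-\nu+\tfrac\alpha2\|h\|^2+\tfrac1N(w-\theta h)^\top x_i+\tfrac1Nw^\top h\notag\\
&\qquad\ge-\nu+\Big(\frac\alpha2+\frac\beta N\Big)\|h\|^2-\frac{\Delta_\theta R}N\|h\|
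\ \ge\ -\nu-\frac{\Delta_\theta^2R^2}{2N(\alpha N+2\beta)}.\label{eq:regret}
\end{align}
We may take $\Delta_0=L$. We may also take $\Delta_{\theta^\star}=\Delta$. For monotone prices, this follows from
\[
\|w-\beta h\|^2=\|w\|^2-2\beta w^\top h+\beta^2\|h\|^2\le(L^2-\beta^2)\|h\|^2 .
\]
For gradient prices, it holds because $Dq$ is symmetric with spectrum in $[\beta,L]$. This proves the bounds in 1) and 2).

\textbf{Step 2: tightness in 1).} Let $e\in\R^2$ be a unit vector and
\[
A=\begin{bmatrix}\beta&-\sqrt{L^2-\beta^2}\\ \sqrt{L^2-\beta^2}&\beta\end{bmatrix},\qquad \bar x=-\frac RLAe .
\]
Take $q(\sigma)=A(\sigma-\bar x)$, $p_i(x)=\frac\alpha2\|x-\bar x\|^2$, $P_i=\{0\}$ and $b=1$, and let $\X_i$ be the disc of radius $R$ about the origin. The profile $x_i\equiv\bar x$ is an RGWE. The deviation $h=te$ gains $tLR/N-(\alpha/2+\beta/N)t^2$, which equals the stated $\varepsilon$ for $t=LR/(\alpha N+2\beta)$. It is feasible, because $\|\bar x+te\|^2=R^2-2tR\beta/L+t^2$, and $t\le2R\beta/L$ when $N\ge L^2/(2\alpha\beta)$.

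\textbf{Step 3: computation.} The operator $\bF^{\theta^\star}$ is $\ell$-Lipschitz with $\ell=L_p+2L$. Hence \eqref{eq:iteration} is a contraction with factor $(1-\alpha^2/\ell^2)^{1/2}$. The diameter of $\bO$ is at most $2R\sqrt N$. By the variational characterization of the projection, every $\bx'\in\bO$ satisfies
\begin{align*}
\bF^{\theta^\star}(\bx^{k+1})^\top(\bx'-\bx^{k+1})
&\ge-2R\sqrt N\,(\ell+1/\tau)\,\|\bx^{k+1}-\bx^k\|\\
&\ge-4R^2N(\ell+1/\tau)(1-\alpha^2/\ell^2)^{k/2}.
\end{align*}
After $\mathcal O(\log N)$ steps, \eqref{eq:foc} therefore holds with $\nu=\Delta^2R^2\beta/(\alpha N^2(\alpha N+2\beta))$. For this $\nu$, the right side of \eqref{eq:regret} equals $-c^\star/N^2$.

By linear programming duality, as in~\cite[Th.~1]{peng}, a profile in $\prod_i\X_i$ lies in $\bO$ exactly when there are $\gamma_i\ge0$ with $D_i^\top\gamma_i=x_i$ and $\sum_id_i^\top\gamma_i\le b$. In a quadratic game, each projection is thus a convex quadratic program, which is solvable exactly in polynomial time~\cite{kozlov}. To keep the numbers short, round the argument of each projection with Euclidean error at most $\nu'$. The iterates remain in $\bO$, and the last display changes by $\mathcal O(\sqrt N\nu')$. Taking $\nu'$ to be a small constant times $N^{-4}$ proves 3).

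\subsection{Reduction to Segments}\label{app:segments}

In the remaining proofs, $\omega=N^{-4}$. Implied constants may depend on $\alpha,\beta,L,R,c$ and on the constants $\lambda,\delta$ below, but not on the instance. All three constructions use the following lemma.

\begin{lemma}\label{lem:segments}
Suppose that, for each $i$, the set $P_i$ contains $0$ and $\pi_i$ vanishes on a segment $S_i\subseteq\X_i$. Suppose that every $\bx\in\bO$ has each $x_i$ within $\mathcal O(N^{-3})$ of $S_i$, and that $\|\nabla p_i\|$ and $\|q\|$ are $\mathcal O(1)$ on the ball of radius $R$. Let $\bx$ be an $\varepsilon$-RGNE and $\hat x_i=\Pi_{S_i}(x_i)$. Then, at $\hat\bx$, no player gains more than $\varepsilon+\mathcal O(N^{-3})$ by moving within its segment.
\end{lemma}

\begin{IEEEproof}
Since $\pi_i\ge0$ and $\pi_i=0$ on $S_i$, we have $S_i\subseteq\Omega_i(\bx_{-i})$. At $\bx$, a move to any point of $S_i$ therefore gains at most $\varepsilon$. On the ball, $J_i$ is $\mathcal O(1)$-Lipschitz in each of its two arguments. Replacing $\bx$ by $\hat\bx$ changes these arguments by $\mathcal O(N^{-3})$, both before and after the move.
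\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Exact RGNE exist by Rosen's theorem~\cite[Th.~1]{rosen}, which applies whenever $\bO$ is compact and convex and each cost is continuous and convex in the player's own strategy.

Fix rational $\lambda\ge1$ and $\delta\in(0,1)$, and let $f:[-1,1]^M\to[-1,1]^M$ be $\lambda$-Lipschitz in $\|\cdot\|_\infty$. Choose positive rationals $\Delta'<\Delta$, $R'<R$ and $\eta<1$ such that
\begin{equation}\label{eq:margin}
c<(1-\eta)^2\frac{(\Delta'R')^2}{2\alpha}.
\end{equation}
The proof has six steps. Step~1 replaces $f$ by a smooth map for which a very coarse fixed point suffices. Steps~2 and~3 build the price, and Step~4 builds the game. Step~5 decodes its approximate equilibria, and Step~6 derives the two lower bounds.

\textbf{Step 1: a smooth sign map.} We construct a $C^3$ map $g:\R^M\to[-1,1]^M$ with three properties.
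\begin{itemize}
\item[(a)] The derivatives of orders $1,2,3$ of every $g_v$ have norm at most $\Lambda$, where $\Lambda\ge1$ is polynomial in $M$ and independent of $f$.
\item[(b)] At any point, $g$ and these derivatives can be computed from $M+1$ values of $f$, in polynomial time for rational data.
\item[(c)] If $\|y-g(y)\|_\infty\le1-\eta$, then $\clip(y/\eta)$ is a $\delta$-fixed point of $f$.
\end{itemize}
The residual $\res(y)=\eta f(\clip(y/\eta))-y$ is $(\lambda+1)$-Lipschitz in $\|\cdot\|_\infty$. We average its signs over diagonally shifted grids of mesh $\mu=\eta\delta/(\lambda+1)$, in the spirit of the sampling argument of~\cite{chen}.

Let $\psi:\R\to[0,1]$ be a $1$-periodic $C^3$ function that vanishes within distance $\frac1{4(M+1)}$ of the integers and equals $1$ at distance at least $\frac1{2(M+1)}$ from them. We obtain it by rescaling a fixed rational spline, so its $l$-th derivative is $\mathcal O(M^l)$. For $m=0,\dots,M$, let $c_m(y)$ be the lower corner of the cell of the grid $\mu(\mathbb Z^M+\frac m{M+1}\mathbf1)$ that contains $y$, and put
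\[
w_m(y)=\prod_{v=1}^M\psi\Big(\frac{y_v}\mu-\frac m{M+1}\Big),\qquad
g(y)=\frac{\sum_mw_m(y)\,\sgn\big(\res(c_m(y))\big)}{\sum_mw_m(y)}.
\]
For each $v$, at most one $m$ makes the $v$-th factor smaller than $1$. Hence some $w_m(y)$ equals $1$, and the denominator is at least $1$. Each $w_m$ vanishes near the discontinuities of $c_m$. Thus $g$ is $C^3$, and the product and quotient rules give (a) and (b).

For (c), suppose that $\res_v(y)>\eta\delta$. Since $\|c_m(y)-y\|_\infty\le\mu$, all the numbers $\res_v(c_m(y))$ are positive, so $g_v(y)=1$. The hypothesis of (c) then gives $y_v\ge\eta$, and hence $\res_v(y)\le0$, a contradiction. The case $\res_v(y)<-\eta\delta$ is symmetric. Thus $w=\clip(y/\eta)$ satisfies $\|f(w)-y/\eta\|_\infty\le\delta$, and clipping gives $\|f(w)-w\|_\infty\le\delta$.

\textbf{Step 2: a planar field.} We cut off a linear map so slowly that its Jacobian stays close to a multiple of the original matrix. This logarithmic device is familiar from the study of maps with small strain~\cite{john}. Fix a rational $C^3$ spline $\chi_0:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. For an integer $B\ge1$ and $\xi\in\R^2$, let
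\[
\chi(\xi)=\frac1B\sum_{m=B}^{2B-1}\chi_0\big(\|\xi\|^2/4^m\big).
\]
Then $\chi$ has compact support and equals $1$ for $\|\xi\|\le2$. The summands vary on annuli with disjoint interiors, so $\|D^l\chi(\xi)\|=\mathcal O(B^{-1}\|\xi\|^{-l})$ for $l=1,2,3$. Define
\[
\begin{aligned}
&\text{monotone prices:}&&S=\begin{bmatrix}0&-1\\1&0\end{bmatrix},&&\varphi(\xi)=\chi(\xi)S\xi;\\
&\text{gradient prices:}&&S=\begin{bmatrix}0&-1\\-1&0\end{bmatrix},&&\varphi=\nabla\Phi,\quad\Phi(\xi)=\tfrac12\chi(\xi)\,\xi^\top S\xi .
\end{aligned}
\]
In both cases $\varphi(\xi)=S\xi$ for $\|\xi\|\le1$, and the product rule gives, on all of $\R^2$,
\begin{equation}\label{eq:planar}
\|D\varphi-\chi S\|=\mathcal O(1/B),\qquad\|D^2\varphi\|=\mathcal O(1/B).
\end{equation}

\textbf{Step 3: the normalized price.} Let $k\ge\sqrt M$ be an integer, and put $T=Mk^4$ and $n=2T+M$. Split the indices $j=1,\dots,T$, called types, into $M$ groups of size $k^4$, and let $v(j)$ be the group of $j$. Write points of $\R^n$ as $Z=\col(\xi_1,\dots,\xi_T,\zeta)$, with $\xi_j\in\R^2$ and $\zeta\in\R^M$. Define
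\[
V(Z)=
\begin{cases}
\col\big(g_{v(1)}(\zeta/k^3)\varphi(\xi_1),\dots,g_{v(T)}(\zeta/k^3)\varphi(\xi_T),0\big)&\text{for monotone prices},\\[2pt]
\nabla_Z\sum_{j=1}^Tg_{v(j)}(\zeta/k^3)\Phi(\xi_j)&\text{for gradient prices}.
\end{cases}
\]
In both cases $V$ is $C^2$, $V(0)=0$, and the $\xi_j$-component of $V$ is $g_{v(j)}(\zeta/k^3)\varphi(\xi_j)$. Put $t_j=g_{v(j)}(\zeta/k^3)\chi(\xi_j)\in[-1,1]$. We claim that, on all of $\R^n$,
\begin{equation}\label{eq:jacobian}
DV=\operatorname{diag}(t_1S,\dots,t_TS,0)+E,\qquad
\|E\|+\|D^2V\|\le\mathcal O(1/B)+C_B\Lambda\frac{\sqrt M}k,
\end{equation}
where $C_B$ depends only on $B$.

To see this, evaluate $DV$ and $D^2V$ as bilinear and trilinear forms on unit vectors, and sort the terms by the number $l$ of derivatives that fall on $g$. The terms with $l=0$ are block diagonal and are controlled by \eqref{eq:planar}. A term with $l\ge1$ is a sum over $j$. Each summand contains a factor of size at most $\Lambda k^{-3l}$, multiplied by $\varphi$, $\Phi$ or one of their derivatives, all of which are bounded in terms of $B$. If $l=1$, the summand is also linear in the $\xi_j$-component of at least one unit vector, so by the Cauchy--Schwarz inequality the sum over $j$ costs a factor at most $\sqrt T$. If $l\ge2$, the sum costs a factor at most $T$. Each such term is therefore at most a constant times $\Lambda(\sqrt T/k^3)^l=\Lambda(\sqrt M/k)^l$. This proves \eqref{eq:jacobian}.

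Now let $G(Z)=\theta'Z+\Delta'V(Z)$, with $\theta'$ chosen as follows. For monotone prices, take a rational $\theta'>\beta$ with $\theta'^2+\Delta'^2<L^2$, which is possible because $\Delta'<\Delta$. Since $S$ is skew-symmetric,
\[
\tfrac12(DG+DG^\top)\succeq(\theta'-\Delta'\|E\|)I,\qquad
\|DG\|\le\sqrt{\theta'^2+\Delta'^2}+\Delta'\|E\| .
\]
For gradient prices, take $\theta'=(L+\beta)/2$. Then $DG$ is symmetric, and its eigenvalues lie within $\Delta'(1+\|E\|)$ of $\theta'$.

Choose first a large constant $B$, and then $k=\lceil C\Lambda\sqrt M\rceil$ with a large constant $C$. By \eqref{eq:jacobian}, the map $G$ is then $\beta$-strongly monotone and $L$-Lipschitz on $\R^n$, and
\begin{equation}\label{eq:curvature}
\|D^2V\|\le R'/(2R).
\end{equation}
We increase $C$ below where needed.

\textbf{Step 4: the game.} Take any number $r\ge1$ of players of each type, so that $N=rT$. Let $u_j,e_j$ be the first and second coordinate vectors of the block $\xi_j$, and let $s_v$ be the coordinate vector of $\zeta_v$. Put
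\[
\kappa=\frac{\Delta'R'}{\alpha N},\qquad a_j=e_j+\frac1ks_{v(j)},\qquad
x_j[z]=R'u_j+\kappa(1+z)a_j\quad(-1\le z\le1).
\]
A player $i$ of type $j$ has the following data:
\begin{itemize}
\item the box $\X_i$ with lower corner $x_j[-1]$ and upper corner $x_j[1]+\omega\mathbf1$;
\item the target $\tilde x_i=x_j[0]$;
\item the uncertainty segment $P_i$ with endpoints $\pm(e_j/k-s_{v(j)})$.
\end{itemize}
The budget is $b=\omega$. With $\bar\sigma=\frac1T\sum_jx_j[0]$, the price is
\[
q(\sigma)=\frac\kappa T\,G\Big(\frac T\kappa(\sigma-\bar\sigma)\Big).
\]

This rescaling preserves Jacobians, so $q$ lies in the required class. For large $C$, the boxes lie in the ball of radius $R$. The function $\pi_i(x)=|(e_j/k-s_{v(j)})^\top x|$ vanishes on the segment $S_i=\{x_j[z]\mid|z|\le1\}$. Adding a sufficiently small positive multiple of $\mathbf1$ to every $x_j[0]$ thus gives an interior point of $\bO$. Hence Assumption~\ref{asp} holds.

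The Hessian of player $i$'s cost in its own strategy is
\[
\alpha I+\frac1N(Dq+Dq^\top)+\frac1{N^2}\sum_{t=1}^nx_{it}\nabla^2q_t .
\]
The second term is positive definite. By \eqref{eq:curvature} and $T\le N$, the third has norm at most $RT\Delta'\|D^2V\|/(N^2\kappa)\le\alpha/2$. So the cost is strongly convex. Moreover, $\|D^2q\|=\mathcal O(T/\kappa)=\mathcal O(nN)$, as stated in Remark~\ref{rem:smooth}.

Finally, let $\bx\in\bO$, so that $\pi_i(x_i)\le\omega$ for every $i$. Define $z$ by $\kappa(1+z)=\min\{e_j^\top x_i,2\kappa\}$. Then every coordinate of $x_i-x_j[z]$ is at most $2\omega$ in absolute value. Since $n\le3N$ and $q(\bar\sigma)=0$, Lemma~\ref{lem:segments} applies.

\textbf{Step 5: decoding.} Take a $(c/N^2)$-RGNE and project it onto the segments. Let $z_i$ be the resulting parameter of player $i$, let $\bar z_j$ be the mean of these parameters over type $j$, and let $y_v$ be their mean over group $v$. The argument of $G$ is $Z=\sum_j\bar z_ja_j$, that is, $\xi_j=\col(0,\bar z_j)$ and $\zeta=k^3y$. Consequently,
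\begin{equation}\label{eq:price}
u_j^\top q(\sigma)=-\frac{\kappa\Delta'}T\,g_{v(j)}(y)\,\bar z_j,\qquad
\|q(\sigma)\|\le\frac{\kappa L}T\sqrt{T+Mk^6}=\mathcal O(\kappa/k).
\end{equation}
These relations hold for every profile on the segments. A player of type $j$ and group $v$ with parameter $z$ pays
\[
\frac{\alpha\kappa^2}2(1+k^{-2})z^2+R'u_j^\top q(\sigma)+\kappa(1+z)\,a_j^\top q(\sigma).
\]
By \eqref{eq:price}, the last term is $\mathcal O(\kappa^2/k)$. If the player moves from $z$ to $z'$, then $\bar z_j$ changes by $(z'-z)/r$, and $g_v(y)$ changes by at most $2\Lambda/(rk^4)$. Since $R'\kappa\Delta'/(rT)=\alpha\kappa^2$, its cost changes by
\[
\alpha\kappa^2\Big[\frac{z'^2-z^2}2-g_v(y)(z'-z)+\mathcal O(\Lambda/k)\Big],
\]
where $y$ is taken before the move. The choice $z'=g_v(y)$ gains $\alpha\kappa^2[\frac12(z-g_v(y))^2-\mathcal O(\Lambda/k)]$. By Lemma~\ref{lem:segments}, every player $i$ of group $v$ therefore satisfies
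\[
(z_i-g_v(y))^2\le\frac{2\alpha c}{(\Delta'R')^2}+\mathcal O\Big(\frac\Lambda k+\frac1N\Big).
\]
By \eqref{eq:margin}, the right side is at most $(1-\eta)^2$ when $C$ is large. Averaging over each group gives $\|y-g(y)\|_\infty\le1-\eta$. By (c), the point $\clip(y/\eta)$ is a $\delta$-fixed point of $f$.

\textbf{Step 6: the lower bounds.} Given a \textsc{Pure-Circuit} instance with $M$ nodes, define $f$ gate by gate. For a NOR gate with inputs $u,u'$ and output $v$, let $f_v(w)=\clip(-2\max\{w_u,w_{u'}\})$. For a PURIFY gate with input $u$ and outputs $v,v'$, let $f_v(w)=\clip(4w_u+1)$ and $f_{v'}(w)=\clip(4w_u-1)$. This map is $4$-Lipschitz.

At a $\frac12$-fixed point, read $w_v\ge\frac12$ as $1$, read $w_v\le-\frac12$ as $0$, and read all other values as $\bot$. An output with $f_v(w)=1$ is then read as $1$, and one with $f_v(w)=-1$ is read as $0$. This gives the NOR rule and the copying rule of PURIFY. Moreover, $w_u\ge0$ implies $f_v(w)=1$, and $w_u\le0$ implies $f_{v'}(w)=-1$, so some output of each PURIFY gate lies in $\{0,1\}$. The reading therefore solves the instance.

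Apply Steps 1--5 with $\lambda=4$ and $\delta=\frac12$, taking $r$ to be any fixed integer power of $n$. The game has polynomial size, and by (b) its price can be evaluated in polynomial time. Proposition~\ref{prop:pure} now gives 1).

For 2), take $\lambda,\delta$ from Proposition~\ref{prop:query} and any $r$. Only the price depends on $f$, and by (b) each oracle query can be answered with $M+1$ evaluations of $f$. Hence $2^{\Omega(M)}$ queries are necessary. Since $n$ is bounded by a polynomial in $M$ that does not depend on $r$, this proves 2).

\subsection{Proof of Theorem~\ref{thm:ev}}\label{app:ev}

\textbf{Step 1: box uncertainty.} Let $\bar\rho_i$ be the upper corner of $P_i$. Strategies are nonnegative, so $\pi_i(x_i)=\bar\rho_i^\top x_i$. Drop the coupling constraint and charge player $i$ the toll $\mu\bar\rho_i^\top x_i$, where $\mu\ge0$. The tolled game splits into one convex game per slot. Let $\X_{it}\subseteq[0,R]$ be the $t$-th side of $\X_i$, and define
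\[
x_{it}(s,\mu)=\Pi_{\X_{it}}\left[\frac{\alpha\tilde x_{it}-\mu\bar\rho_{it}-q_t(s)}{\alpha+q_t'(s)/N}\right].
\]
By the first-order conditions, these numbers form a Nash equilibrium of slot $t$ if $s=\frac1N\sum_ix_{it}(s,\mu)$.

As $s$ grows, the numerator decreases and the positive denominator does not decrease. Since $\X_{it}\subset\R_+$, the function $x_{it}$ is nonincreasing in $s$. It is Lipschitz with constant $(L+RH/N)/\alpha$ in $s$ and $|\bar\rho_{it}|/\alpha$ in $\mu$. Hence $s-\frac1N\sum_ix_{it}(s,\mu)$ increases with slope at least one. It has a unique zero $s_t(\mu)\in[0,R]$, which is Lipschitz in $\mu$ with constant $\max_i|\bar\rho_{it}|/\alpha$.

For a tolerance $\nu$, approximate each $s_t(\mu)$ within $\nu$ by bisection, and let $\hat\bx(\mu)$ be the resulting profile. There is a number $K\ge1$ of polynomial bit length such that $\hat\bx(\mu)$ is a $K(1+\mu)\nu$-Nash equilibrium of the tolled game, and such that the loads $\sum_i\bar\rho_i^\top\hat x_i$ at tolls $\mu$ and $\mu'$ differ by at most $K(|\mu-\mu'|+\nu)$.

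If $\hat\bx(0)\in\bO$, output it. Otherwise, take $\mu_{\max}$ of polynomial bit length so large that every $x_{it}(s,\mu_{\max})$, $s\in[0,R]$, minimizes $\bar\rho_{it}x$ over $\X_{it}$. Then $\hat\bx(\mu_{\max})\in\bO$. Bisection finds $\mu^-<\mu^+\le\mu^-+\nu$ with $\hat\bx(\mu^-)\notin\bO$ and $\hat\bx(\mu^+)\in\bO$. The coupling constraint has slack at most $2K\nu$ at $\hat\bx(\mu^+)$, so a feasible deviation raises a player's toll by at most $2K\nu\mu_{\max}$. Thus $\hat\bx(\mu^+)$ is a $3K(1+\mu_{\max})\nu$-RGNE. Choosing $\nu=\varepsilon/(3K(1+\mu_{\max}))$ proves 1).

\textbf{Step 2: a threshold circuit.} Let $\theta^\star,\Delta$ be the constants for gradient prices. Choose positive rationals $R'<R$ and $\eta<\frac16$ such that
\begin{equation}\label{eq:margin2}
c<\Big(\frac23-\eta\Big)^2\frac{(\Delta R')^2}{2\alpha}.
\end{equation}
Given a \textsc{Pure-Circuit} instance, assign to each node $v$ an input set $I(v)$ and a threshold $t_v$.
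\begin{itemize}
\item For a NOR gate with inputs $u,u'$ and output $v$, set $I(v)=\{u,u'\}$ and $t_v=-\frac23$.
\item For a PURIFY gate with input $u$ and outputs $v,v'$, add a node $\bar u$ with $I(\bar u)=\{u\}$ and $t_{\bar u}=0$. Set $I(v)=I(v')=\{\bar u\}$, $t_v=\frac16$ and $t_{v'}=-\frac16$.
\end{itemize}
Let $M$ be the resulting number of nodes, and note that $v\notin I(v)$. Suppose that $y\in[-1,1]^M$ satisfies, for every $v$ and both signs,
\begin{equation}\label{eq:gates}
\pm\Big(\sum_{u\in I(v)}y_u-t_v\Big)\ge\eta\quad\Longrightarrow\quad\pm y_v\le-\frac13-\eta .
\end{equation}
Read $y_v\ge\frac13+\eta$ as $1$, read $y_v\le-\frac13-\eta$ as $0$, and read all other values as $\bot$. The inputs of a NOR gate sum to at least $-\frac23+\eta$ if one of them is $1$, and to at most $-\frac23-2\eta$ if both are $0$. So the NOR rule holds. In a PURIFY gate, an input in $\{0,1\}$ is negated twice and hence copied. Moreover, $v$ is read as $1$ if $y_{\bar u}\le0$, and $v'$ is read as $0$ if $y_{\bar u}\ge0$. Thus \eqref{eq:gates} yields a solution of the instance.

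\textbf{Step 3: the charging game.} Let $k=\lceil C\sqrt M\rceil$ for a large constant $C$, and let $N=n=Mk^4$. Each node receives $k^4$ players, and $v(i)$ denotes the node of player $i$. With $e_i$ the coordinate vector of slot $i$, put
\[
\kappa=\frac{\Delta R'}{\alpha N},\qquad
a_i=e_i+k^{-3}\sum_{j:\,v(i)\in I(v(j))}e_j,\qquad
x_i[z]=(R'+\kappa z)a_i\quad(-1\le z\le1).
\]
Then $\|a_i-e_i\|\le\sqrt M/k$. Let $\X_i$ be the box with corners $x_i[-1]$ and $x_i[1]+\omega\mathbf1$, and set
\[
\tilde x_i=\Big(R'+\frac{\theta^\star R'}{\alpha N}\Big)a_i,\qquad
P_i=\{\rho\in[-1,1]^n\mid a_i^\top\rho=0\},\qquad b=\omega .
\]
With $\bar\sigma=\frac1N\sum_jx_j[0]$ and $Z=N(\sigma-\bar\sigma)/\kappa$, the price of slot $i$ is
\[
q_i(\sigma_i)=\frac\kappa N\Big[\theta^\star Z_i+\Delta\hub\big(Z_i-kt_{v(i)}\big)\Big].
\]
It is convex, its slope lies in $[\beta,L]$, and we may take $H=\Delta N/\kappa$. The function $\pi_i$ vanishes on $S_i=\{x_i[z]\mid|z|\le1\}$. For large $C$, the boxes lie in $\R^n_+$ and in the ball of radius $R$, and $\bO$ has an interior point as in Appendix~\ref{app:lower}. So this is a charging game.

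The set $P_i$ contains every unit vector orthogonal to $a_i$. For $\bx\in\bO$, the point $x_i$ is therefore within $\omega$ of some multiple $sa_i$. Comparing $i$-th coordinates shows that $s$ is within $2\omega$ of $[R'-\kappa,R'+\kappa]$. Hence $x_i$ is within $\mathcal O(\omega)$ of $S_i$.

\textbf{Step 4: decoding.} Consider a profile on the segments with parameters $z_i$, and let $y_v$ be their mean at node $v$. Then
\[
Z_i=z_i+k\sum_{u\in I(v(i))}y_u,\qquad
\|q(\sigma)\|=\mathcal O\big(\sqrt N\,\kappa k/N\big)=\mathcal O(\kappa/k).
\]
In particular, $q$ is $\mathcal O(1)$ on the ball of radius $R$, and Lemma~\ref{lem:segments} applies.

Suppose that the premise of \eqref{eq:gates} holds at $v=v(i)$ with sign $\pm$, and let player $i$ move from $z$ to $z'$. Since $k\eta\ge2$ for large $C$, the function $\hub$ has slope $\pm1$ throughout the move. So $q_i$ changes by exactly $\frac\kappa N(\theta^\star\pm\Delta)(z'-z)$, while the whole vector $q$ changes by $\mathcal O(\kappa/N)=\mathcal O(\kappa^2)$. The payment $(R'+\kappa z)a_i^\top q(\sigma)$ and the local cost $p_i$ therefore change by
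\[
\frac{R'\kappa}N(\theta^\star\pm\Delta)(z'-z)
\qquad\text{and}\qquad
\alpha\kappa^2\,\frac{z'^2-z^2}2-\frac{R'\kappa}N\theta^\star(z'-z),
\]
respectively, up to errors $\mathcal O(\kappa^2\sqrt M/k)$. Since $R'\kappa\Delta/N=\alpha\kappa^2$, the move to $z'=\mp1$ gains
\[
\alpha\kappa^2\Big[\frac12(z\pm1)^2-\mathcal O(\sqrt M/k)\Big].
\]
Now let the profile be the projection of a $(c/N^2)$-RGNE. For large $C$, Lemma~\ref{lem:segments} and \eqref{eq:margin2} give $|z_i\pm1|\le\frac23-\eta$, that is, $\pm z_i\le-\frac13-\eta$. Averaging over the node gives \eqref{eq:gates}, and Proposition~\ref{prop:pure} proves 2).

\subsection{Proof of Theorem~\ref{thm:none}}\label{app:none}

Let $\theta^\star,\Delta$ be the constants for gradient prices. Choose a positive rational $R'<R$ with $c<(\Delta R')^2/(4\alpha)$, and put $\kappa=\Delta R'/(\alpha N)$. Player~1 buys $x_1=R'+\kappa z_1$ and player~2 sells, with $x_2=-R'+\kappa z_2$, where $z_1,z_2\in[-1,1]$. Their targets are $\tilde x_1=-\tilde x_2=R'+\theta^\star R'/(\alpha N)$. Every other player has $\X_i=[0,\omega]$ and target $0$. Let $P_i=\{0\}$, $b=1$, and
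\[
q(\sigma)=\theta^\star\sigma+\Delta\,\omega\hub(\sigma/\omega)=\theta^\star\sigma+\Delta|\sigma|+\mathcal O(\omega).
\]
For large $N$, Assumption~\ref{asp} holds. Lemma~\ref{lem:segments} applies with $S_1=\X_1$, $S_2=\X_2$, and $S_i=\{0\}$ for $i\ge3$.

On these segments, $\sigma=\kappa(z_1+z_2)/N$. Up to $\mathcal O(N^{-3})$ and terms that do not depend on the player's own strategy, players 1 and 2 pay
\[
\alpha\kappa^2\Big[\frac{z_1^2}2+|z_1+z_2|\Big]
\qquad\text{and}\qquad
\alpha\kappa^2\Big[\frac{z_2^2}2-|z_1+z_2|\Big].
\]
Consider the deviations $z_1'=-z_2$ and $z_2'=\sgn(z_1)$. They lower the two brackets by
\[
\frac{z_1^2}2+|z_1+z_2|-\frac{z_2^2}2
\qquad\text{and}\qquad
\frac{z_2^2}2-|z_1+z_2|+\frac12+|z_1|,
\]
respectively. These two numbers sum to at least $\frac12$. At every profile on the segments, some player thus gains at least
\[
\frac{\alpha\kappa^2}4-\mathcal O(N^{-3})=\frac{(\Delta R')^2}{4\alpha N^2}-\mathcal O(N^{-3}).
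\]
By Lemma~\ref{lem:segments}, the game has no $(c/N^2)$-RGNE once $N$ is large.

\end{document}
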